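# A sample-size threshold for multi-label conformal prediction with label interactions and calibrated classifiers, under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Label Powerset conformal prediction, the prediction set $C$ consists of all label sets whose non-conformity score is at most a threshold. A standard score penalizes pairs of labels that never co-occur in the training data. Najjar, Berthou and Vorobieva list $C$ efficiently when the predicted labels carry no penalty. We study how far this guarantee extends, for $c$ labels, $N$ i.i.d. training examples and a classifier with calibrated probabilities. With probability $1-\delta$, the set $C$ can be listed in time $2^{c^2/(\delta N)}+|C|$, up to a polynomial factor. Our main result is a nearly matching lower bound for $c^{1+\varepsilon}\le N\le c^2/(\log c)^{1+\varepsilon}$. Under the randomized Satisfiability Hypothesis, no algorithm lowers the exponent to $(c^2/N)^{1-\varepsilon}$, even for the Bayes classifier. Under the non-uniform hypothesis, any method this fast misses the true label set with high probability on some distribution where $C$ typically has constant size. The proof packs edge-disjoint induced subdivisions of large bounded-degree graphs into one dense graph.

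**Keywords:** Multi-label Classification · Conformal Prediction · Enumeration Complexity · Lower Bounds · Ruzsa–Szemerédi Graphs

## 1 Introduction

A multi-label classifier assigns a subset of $c$ labels to each input. Label Powerset conformal prediction replaces this single answer by a set $C$ of plausible subsets, with a coverage guarantee. The score of Papadopoulos [10] shrinks $C$ by penalizing pairs of labels never seen together in training. Finding $C$ among the $2^c$ candidates is then the main computational difficulty.

Maltoudoglou et al. [7] handle scores without interactions, and Cauchois, Gupta and Duchi [2] use tree-structured scores. Ledaguenel, Capelli and Lagniez [6] study the task through enumeration complexity. They give a sufficient condition for efficient enumeration, based on the flashlight method, and obtain linear delay for modular scores.

The closest work is that of Najjar, Berthou and Vorobieva [9], who treat the co-occurrence score itself. Their algorithm PBECP generates $O(c|C|+1)$ candidates whenever the labels predicted with probability above $1/2$ carry no penalty. They note that this situation is common in practice.

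With arbitrary penalties and predictions, the problem contains Maximum Independent Set. That observation says little about conformal prediction, where the penalties, the predictions and the threshold all come from one distribution. Indeed, a good classifier limits how often unseen pairs are predicted.

The present work bounds the cost of the problem in this statistical setting. For calibrated classifiers, it is governed by $c^2/N$, where $N$ is the training size. For any fixed failure probability, time polynomial in $c+|C|$ is achievable once $N\ge c^2/\log c$. Under the randomized Satisfiability Hypothesis, it is not achievable at $N=\lfloor c^2/(\log c)^{1+\varepsilon}\rfloor$. Trade-offs between data and time are known in other learning problems [3], but we know of no earlier bound of this kind for label-interaction scores. Our main tool extends the induced-matching construction of Alon, Moitra and Sudakov [1] to subdivisions of bounded-degree graphs.

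Section 2 fixes the model. Section 3 proves the upper bound and gives an unconditional exponential example for PBECP. Section 4 proves the packing result, and Section 5 derives the lower bounds.

## 2 Problem Statement

### 2.1 Preliminaries

We identify vectors of $\{0,1\}^c$ with subsets of $[c]=\{1,\dots,c\}$. A training set $\mathcal D$ of $N$ points, a calibration set of $n$ points and a test point are drawn independently from one distribution of pairs $(X,Y)$, with $Y\subseteq[c]$. A classifier $\hat f$, which may depend on $\mathcal D$, returns $\hat Y=\hat f(X)\in[0,1]^c$.

Fix rationals $\alpha\in(0,1)$ and $\lambda>0$, and an integer $\phi\ge1$. For $i\le j$, let $\mu_{i,j}=1$ if no training label set contains both $i$ and $j$, and let $\mu_{i,j}=0$ otherwise. The score is

$$s(\hat y,y)=\sum_{i=1}^c|\hat y_i-y_i|^\phi+\lambda\sum_{i\le j}\mu_{i,j}y_iy_j. \tag{1}$$

We assume $n\ge1/\alpha$ and let $q$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest calibration score. Writing $s(y)$ for the score at the test prediction $\hat y$, the prediction set is $C=\{y: s(y)\le q\}$. With $w_i=\hat y_i^\phi-(1-\hat y_i)^\phi$, we have

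$$s(y)=s(\emptyset)-\sum_{i\in y}w_i+\lambda\sum_{i\le j}\mu_{i,j}y_iy_j. \tag{2}$$

An algorithm receives both samples, the test input, and the rational values of $\hat f$ on all these inputs. We write $\mathrm{poly}$ for a fixed polynomial in the length of this data.

**Definition 1.** *The classifier is calibrated if $\mathbb E[Y\mid\hat Y,\mathcal D]=\hat Y$ for a new point $(X,Y)$.*

This notion is unrelated to the calibration set. The Bayes classifier $\hat f(X)=\mathbb E[Y\mid X]$ is calibrated.

### 2.2 Main Contribution and General Setting

The *Satisfiability Hypothesis* (SH) [13, 8] states that, for every $\varepsilon>0$, satisfiability of CNF formulas of length $L$ cannot be decided in time $O(2^{L^{1-\varepsilon}})$. *Randomized SH* asserts this for bounded-error algorithms, and *non-uniform SH* asserts it for circuit size. We do not assume the Exponential Time Hypothesis, for which refutations were announced in 2026 (see [8]).

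The lower bounds concern the following sample sizes and distributions. Fix a rational $\varepsilon\in(0,1)$.

**Definition 2.** *Sizes $N=N(c)$ and $n=n(c)$ are admissible if they are computable in time $c^{O(1)}$, $N$ is non-decreasing, and for all large $c$,*

$$c^{1+\varepsilon}\le N\le\frac{c^2}{(\log c)^{1+\varepsilon}},\qquad \frac1\alpha\le n\le N.$$

**Definition 3.** *For a rational $\pi\in(1/2,1)$, let $\mathcal B_\pi$ be the class of distributions with inputs in $[c^3]$ whose Bayes classifier has all its entries in $\{0,\pi,1\}$. These distributions are always used with their Bayes classifier.*

Theorem 1 lists $C$ with an additive overhead $2^{O(c^2/N)}\mathrm{poly}$, for every calibrated classifier and any fixed failure probability. For admissible sizes, Theorem 2 shows that this exponent is nearly optimal under randomized SH, already on $\mathcal B_\pi$ for a constant $\pi$. Theorem 3 shows, under non-uniform SH, that changing the score or giving up exactness does not help a method that outputs an explicit list.

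## 3 An upper bound based on nearly bipartite conflict graphs

### 3.1 An exponential example for PBECP

PBECP sorts the labels by decreasing $\hat y_i$. Let $l_0$ be the number of labels with $\hat y_i>1/2$, and let $l_1\le l_0$ be maximal such that $[l_1]$ carries no penalty. For $p\subseteq[l_1]$, let $g(p)$ be the first sum of (1), evaluated at $p\cup\{l_1+1,\dots,l_0\}$. PBECP generates every $p$ with $g(p)\le q$ [9, Section 4]. Its efficiency guarantee assumes $l_1=l_0$.

**Proposition 1.** *For every even $c\ge4$, every $N$ and every $n\ge1/\alpha$, there is a distribution with the following property. With its Bayes classifier, and with probability at least $1-3\cdot2^{-N}$, we have $|C|\le2$ while PBECP generates at least $2^{c/2}-1$ vectors.*

*Proof.* Let $k=c/2$, $A=[k]$ and $B=[c]\setminus A$. The input is constant, and $Y$ equals $A$, $B$ or $[c]$ with respective probabilities $1/2-\xi'$, $1/2-\xi$ and $\xi+\xi'$. Thus $\hat y_i=1/2+\xi$ on $A$ and $\hat y_i=1/2+\xi'$ on $B$. Let $w$ and $w'$ be the corresponding weights in (2). Choose $\xi>\xi'>0$ small enough and close enough that

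$$cw<\lambda,\qquad (k-1)w<kw',\qquad (N+n)(\xi+\xi')\le2^{-N}.$$

With the stated probability, $[c]$ occurs in neither sample and both $A$ and $B$ occur in training. The penalized pairs are then exactly those between $A$ and $B$. Moreover $q\in\{s(A),s(B)\}$, so (2) gives $C\subseteq\{A,B\}$. Finally $l_1=k$, and every non-empty $p\subseteq A$ satisfies

$$g(p)=s(\emptyset)-w|p|-kw'<s(\emptyset)-kw\le q. \qquad\square$$

### 3.2 Structure of the conflict graph

**Definition 4.** *The conflict graph $G$ has vertex set $P=\{i:\hat y_i>1/2\}$, and its edges are the pairs $i<j$ in $P$ with $\mu_{i,j}=1$. We denote by $\tau$ the least number of vertices whose removal makes $G$ bipartite.*

**Proposition 2.** *For a calibrated classifier, $\mathbb E[\tau]\le c^2/(eN)$.*

*Proof.* Color $P$ by the true test vector $Y$. Removing one endpoint of each monochromatic edge leaves a bipartite graph, so $\tau$ is at most the number of such edges.

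For $i<j$, let $p_{ij}=\mathbb P(Y_i=Y_j=1)$, and let $E_{ij}$ be the event $i,j\in P$. Since $Y_iY_j-(1-Y_i)(1-Y_j)=Y_i+Y_j-1$, calibration gives

$$\mathbb P(E_{ij},\,Y_i=Y_j=1\mid\mathcal D)-\mathbb P(E_{ij},\,Y_i=Y_j=0\mid\mathcal D)=\mathbb E[1_{E_{ij}}(\hat Y_i+\hat Y_j-1)\mid\mathcal D]\ge0.$$

Hence $\mathbb P(E_{ij},\,Y_i=Y_j\mid\mathcal D)\le2p_{ij}$. The usual missing-mass estimate $p(1-p)^N\le1/(eN)$ now yields

$$\mathbb E[\tau]\le\sum_{i<j}2p_{ij}(1-p_{ij})^N\le\frac{c^2}{eN}. \qquad\square$$

*Remark 1.* Exact calibration is not needed. If $\mathbb P(E_{ij},\,Y_i=Y_j=0\mid\mathcal D)\le\kappa p_{ij}$ for all pairs, the bound holds with an extra factor $(1+\kappa)/2$.

### 3.3 The enumeration algorithm

**Theorem 1.** *There is an algorithm that always outputs $C$ exactly. For every distribution, every calibrated classifier and every $\delta>0$, with probability at least $1-\delta$ its running time is at most*

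$$\big(2^{c^2/(\delta N)}+|C|\big)\,\mathrm{poly}.$$

*Proof.* The algorithm of Reed, Smith and Vetta [11] finds a set $Z$ of $\tau$ vertices such that $G-Z$ is bipartite, in time $4^\tau\mathrm{poly}$.

Suppose that some coordinates of $y$, including all those in $Z$, are fixed. We can then minimize $s$ over the others in polynomial time. Free coordinates outside $P$ may be set to $0$, since their weights satisfy $w_i\le0$. The remaining free coordinates induce a bipartite graph. Substituting $y_j=1-z_j$ on one side turns each interaction into $\lambda y_i(1-z_j)$. A sum of such terms and of linear terms is minimized by one minimum cut computation [5].

We now apply the flashlight method, as in [6]. Fix the coordinates one at a time, starting with $Z$. From depth $\tau$ on, discard a node when its minimum score exceeds $q$. Every surviving node at these depths has a descendant in $C$, so at most $2^{\tau+1}+2c|C|$ nodes are visited.

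The total time is $(4^\tau+|C|)\mathrm{poly}$. By Proposition 2 and Markov's inequality, $\tau\le c^2/(e\delta N)$ with probability at least $1-\delta$. We conclude using $4^{1/e}<2$. □

*Remark 2.* The two real datasets of [9] have $(c,N)=(130,\,163168)$ and $(63,\,96986)$. At these sizes, with i.i.d. data and a calibrated classifier, $\tau=0$ with probability above $0.96$ and $0.98$ respectively.

## 4 Packing induced subdivisions in a dense graph

**Preliminary discussion.** A hard instance can lose its penalties once it appears in training. We will therefore use many more than $N$ instances, so that the test instance is usually new. No instance may contain a penalized pair of another, so they must be edge-disjoint *induced* subgraphs of one graph. Counting pairs allows $O(c^2/N)$ edges per instance, and this section attains that order.

### 4.1 Definitions

**Definition 5.** *The graph $H^{(T)}$ is obtained from $H$ by replacing every edge with a path of $T$ edges.*

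The next proposition is a form of the theorem of Alon, Moitra and Sudakov [1], whose construction builds on Fox and Loh [4]. We include a short version of their argument.

**Proposition 3.** *Let $\sigma\in(0,1)$ be rational, $Q=\lceil64^{1/\sigma}\rceil$, $u=Q^d$ and $R=\lfloor u^{1-\sigma}/8\rfloor$. For large $d$, one can construct in time $u^{O(1)}$ a graph $A$ on $u$ vertices containing at least $u^2/(8R)$ edge-disjoint induced matchings of $R$ edges each.*

*Proof.* Let $U=[Q]^d$, and let $\nu$ be the mean of $\|x-y\|^2$ over $U^2$. Join $x\ne y$ when $\big|\|x-y\|^2-\nu\big|\le d$. The variance of $\|x-y\|^2$ is at most $dQ^4$, so Chebyshev's inequality gives at least $u^2/4$ edges.

Group the edges $xy$ by the sum $x+y$. There are at most $(2Q)^d$ groups, and each is a matching. If $xy$ and $x'y'$ lie in one group and $x$ is adjacent to $y'$, the parallelogram law gives

$$\|x-x'\|^2=\tfrac12\big(\|x-y\|^2+\|x'-y'\|^2\big)-\|x-y'\|^2\le2d.$$

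At most $2^d\binom{3d}{d}\le16^d$ integer vectors have squared norm at most $2d$. So each edge is joined to fewer than $2\cdot16^d$ other edges of its group. Greedy coloring therefore partitions all edges into at most $2(32Q)^d\le u^{1+\sigma}$ induced matchings. Cutting these into pieces of $R$ edges leaves at most $Ru^{1+\sigma}\le u^2/8$ edges unused. □

Write the $k$-th matching as $\{f_k^0(a)f_k^1(a):a\in[R]\}$. We will use two properties.

- **(M1)** The vertices $f_k^0(a)$ and $f_k^1(a')$ are adjacent if and only if $a=a'$.
- **(M2)** For uniform $(k,a)$, the pair $(f_k^0(a),f_k^1(a))$ takes any given value with probability at most $8/u^2$. Each of its two entries takes any given value with probability at most $8/u$.

### 4.2 Construction of the packing

**Proposition 4.** *For every $\Delta\ge1$ and every rational $\varepsilon\in(0,1)$, there are an odd $T\ge3$ and $\gamma>0$ such that, for all large $b$, some graph $\Gamma$ on at most $b$ vertices has the following properties.*

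1. *There is a family of at most $b$ independent sets of $\Gamma$ such that any two equal or non-adjacent vertices lie together in one of them.*
2. *Let $H_1,\dots,H_M$ have maximum degree at most $\Delta$, at most $b^{1-\varepsilon}$ vertices each, and at most $\gamma b^2$ edges in total. Then $\Gamma$ contains pairwise edge-disjoint induced copies of $H_1^{(T)},\dots,H_M^{(T)}$.*

*All these objects are computable deterministically in time $(b+M)^{O(1)}$.*

*Proof.* **The host graph.** Take an odd $T\ge9/\varepsilon$ and $D=\Delta^2+1$. Let $K$ be the $T$-subdivision of the complete graph on $[D]$, with the path between $i<j$ directed from $i$ to $j$. Apply Proposition 3 with $\sigma=\varepsilon/3$ and the largest $d$ such that $|V(K)|u^T\le b$. Then $u^T=\Theta(b)$, and $R^{T-3}\ge b^{1-\varepsilon}$ for large $b$.

The vertex set of $\Gamma$ is $V(K)\times U^T$. We call the first component the *type*. Two vertices with second components $x$ and $x'$ are adjacent when their types form the $t$-th edge of a path of $K$, for some $t$, and $x_rx'_r$ is an edge of $A$ for every $r\ne t$.

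**Property 1.** If two vertices have equal or non-adjacent types, all vertices of those types form an independent set. Otherwise, non-adjacency is witnessed by a coordinate $r\neq t$ such that $x_rx'_r$ is not an edge of $A$. The vertices of the first type with $r$-th coordinate $x_r$, together with those of the second type with $r$-th coordinate $x'_r$, then form an independent set. This gives $O(u^2)\le b$ sets.

**Routes.** For property 2, we embed the graphs one after another. Let $H$ be the current graph. At most $T\gamma b^2$ edges of $\Gamma$ have already been used. Color $H$ greedily with $[D]$ so that vertices at distance one or two have different colors. The edges with a given pair of colors then form a matching.

We will choose a matching index $k_{i,r}$ for each $i\in[D]$ and $r\in[T]$, and an *address* in $[R]^T$ for each vertex of $H$. For colors $i<j$ with addresses $a,a'$, define a *route* with vertices numbered $t=0,\dots,T$. The type of vertex $t$ is vertex $t$ of the path from $i$ to $j$ in $K$. Its $r$-th coordinate is

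$$f_{k_{i,r}}^{\,t\bmod2}(a_r)\quad\text{if }r>t,\qquad\qquad f_{k_{j,r}}^{\,(T-t)\bmod2}(a'_r)\quad\text{if }r\le t.$$

As in bit-fixing routing, the address changes one digit at a time. Vertex $0$ is $(i,(f^0_{k_{i,r}}(a_r))_r)$, and vertex $T$ is given by the same formula with $(j,a')$. We map each vertex of $H$ by this formula, and each edge of $H$ to its route.

For $t\in[T]$, the *$t$-key* of a route is $(a'_1,\dots,a'_{t-1},a_{t+1},\dots,a_T)$. Property (M1) gives the following.

> **(K)** For two routes with the same colors, vertex $t-1$ of the first is adjacent to vertex $t$ of the second if and only if their $t$-keys are equal.

In particular, every route is a path of $\Gamma$.

**Choice of the indices.** Call a route *spoiled* if it contains a used edge. Suppose that the indices and the two addresses are independent and uniform. By (M2), the $t$-th edge of the route equals a given edge of $\Gamma$ with probability at most

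$$(8/u^2)^{T-1}(8/u)^2=8^{T+1}u^{-2T}.$$

An edge of $\Gamma$ determines $i$, $j$ and $t$. So the fractions of address pairs giving a spoiled route, summed over $i<j$, have expectation at most $8^{T+1}u^{-2T}T\gamma b^2$. Let $\rho=1/(2\Delta+2)$, and choose the constant $\gamma$ so that this is at most $\rho^2$. Fix indices for which the sum is at most $\rho^2$. They can be found by exhaustive search, since $D$ and $T$ are constants.

An address is *bad for color $i$* if, for some other color, it forms a spoiled route with more than a fraction $\rho$ of the addresses. For each $i$, at most a fraction $\rho$ of the addresses are bad.

**Choice of the addresses.** We assign addresses one vertex at a time, maintaining three rules.

(a) No address is bad for the color of its vertex, and no edge of $H$ has a spoiled route.

(b) For $1\le p\le T-2$, each prefix of length $p$, and each suffix of length $p$, is used by at most $R^{T-2-p}$ vertices.

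(c) For $2\le t\le T-1$, distinct edges with the same pair of colors have distinct $t$-keys.

Let $v$ be the next vertex. Rule (a) excludes at most a fraction $(\Delta+1)\rho=1/2$ of the addresses.

Since $H$ has at most $R^{T-3}$ vertices, at most $R^{p-1}$ prefixes of length $p$ have reached their quota, and likewise for suffixes. So rule (b) excludes at most a fraction $2T/R$.

For rule (c), the edges at $v$ have different pairs of colors, so we only compare them with earlier edges. Fix $t$ and a neighbor $v'$ that already has an address. The key of $vv'$ consists of a prefix or suffix of the address of $v'$, of some length $1\le p\le T-2$, and of $T-1-p$ digits of the address of $v$. By (b) and the matching property, at most $R^{T-2-p}$ earlier edges with these colors agree on the part coming from $v'$. Together they exclude at most a fraction $1/R$. So rule (c) excludes at most a fraction $\Delta T/R$.

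For large $b$, some address therefore remains.

**Verification.** By (b) with $p=T-2$, the addresses of two distinct vertices differ both in their first $T-2$ digits and in their last $T-2$ digits. Hence the vertices of $H$ have distinct images, and (c) also holds for $t=1$ and $t=T$. Vertex $t\ge1$ of a route determines its $t$-key, so all inner vertices of the routes are distinct.

By (K), inner vertices of different routes are non-adjacent. By (K) for $t=1$ and $t=T$, the image of a vertex of $H$ has neighbors only on its own routes. The copy is thus induced, and by (a) it avoids all used edges. □

## 5 Lower bounds based on balanced families of independent sets

### 5.1 Encoding a circuit

The Bayes classifier predicts a label only if that label is present more than half of the time. We therefore need hard graphs with few optimal independent sets, in which every vertex belongs to about half of these sets. We represent residues by arcs of a cycle, as in circular coloring.

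Circuits consist of two-input NAND gates, and every input feeds some gate. Let $\ell=2h+1\ge5$.

**Proposition 5.** *From a circuit $F$ with $m$ gates, one can construct in polynomial time a graph $H_F$ with $\ell^4m$ vertices and maximum degree at most $14$, with the following properties.*

1. *Its vertices are partitioned into $\ell$-cycles, and the degree is constant on each cycle.*
2. *The independent sets with $h$ vertices on every cycle are in bijection with the pairs $(x,\theta)$, where $F(x)=1$ and $\theta\in\mathbb Z_\ell$. The bijection $(x,\theta)\mapsto I(x,\theta)$ and its inverse are computable in polynomial time.*
3. *For fixed $x$, every vertex lies in exactly $h$ of the $\ell$ sets $I(x,\theta)$.*

*Proof.* We first build a system of variables $\theta_v\in\mathbb Z_\ell$ with constraints of the form $\theta_{v'}-\theta_v\in\{\sigma,\sigma+1\}$. An equality is expressed by the two constraints with $\sigma=0$ and $\sigma=-1$.

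For each gate $g$, take variables $\theta_{g,z}$ for $z\in\mathbb Z_\ell^3$. With $e_1,e_2,e_3$ the unit vectors, require $\theta_{g,z+e_i}-\theta_{g,z}\in\{0,1\}$ for all $z$ and $i$. We claim that the solutions are exactly

$$\theta_{g,z}=\theta_{g,0}+\langle a_g,z\rangle,\qquad a_g\in\{0,1\}^3. \tag{3}$$

These are clearly solutions. Conversely, view the increments $d_i(z)=\theta_{g,z+e_i}-\theta_{g,z}$ as integers in $\{0,1\}$. Along a line in direction $i$, the $\ell$ increments sum to $0$ modulo $\ell$, so they are all equal. Going around a square gives, for $j\ne i$,

$$d_i(z+e_j)-d_i(z)=d_j(z+e_i)-d_j(z).$$

This holds over the integers because $\ell>2$. The right side is unchanged by $z\mapsto z+e_j$. Hence $d_i$ is a periodic arithmetic progression in direction $j$, so it is constant. This proves (3).

The three bits of $a_g$ represent the two inputs and the output of $g$. Add the following constraints:

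- a chain of equalities between all the variables $\theta_{g,0}$;
- for each wire, a chain of equalities between the variables $\theta_{g,e_i}$ that represent it;
- for each gate, $\theta_{g,(1,1,2)}-\theta_{g,0}\in\{2,3\}$, which is exactly the NAND relation;
- for the output gate, $\theta_{g,e_3}-\theta_{g,0}\in\{1,2\}$.

The solutions now correspond bijectively to pairs $(x,\theta)$, where $F(x)=1$ and $\theta$ is the common value of the $\theta_{g,0}$. Each variable occurs in at most $12$ constraints.

The graph $H_F$ has a vertex $(v,r)$ for each variable $v$ and each $r\in\mathbb Z_\ell$. Join $(v,r)$ to $(v,r+h)$, which forms an $\ell$-cycle. This cycle has exactly $\ell$ independent sets of size $h$, namely the arcs

$$\{(v,r): r-\theta_v\in\{1,\dots,h\}\},\qquad\theta_v\in\mathbb Z_\ell.$$

For each constraint, join $(v,r)$ to $(v',r+\sigma+h+1)$ for all $r$. Two arcs span no such edge exactly when $\sigma+h+1-(\theta_{v'}-\theta_v)\in\{h,h+1\}$, that is, when the constraint holds. This gives property 2 and the degree bound.

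The shift $r\mapsto r+1$ is an automorphism that sends $I(x,\theta)$ to $I(x,\theta+1)$. This gives properties 1 and 3. □

Subdividing edges normally creates many new optimal sets. We prevent this with weights.

**Definition 6.** *Let $T\ge3$ be odd, and direct each subdivision path $p_0,\dots,p_T$ of $H_F^{(T)}$ arbitrarily. Give capacity $1$ to its last edge and capacity $14$ to its other edges. The weight of a vertex is the total capacity of its incident edges. Let $J(x,\theta)$ extend $I(x,\theta)$ by alternating membership along $p_0,\dots,p_{T-1}$ on each path.*

All weights are at most $196$. If $H_F$ has $E$ edges, the total capacity is $W=(14T-13)E$ and the total weight is $2W$.

**Proposition 6.** *Suppose that $F$ is satisfiable.*

1. *The maximum-weight independent sets of $H_F^{(T)}$ are exactly the $J(x,\theta)$. Their weight is $W-E/\ell$.*
2. *Fix $x$ with $F(x)=1$. Let $\mathcal S(x)$ consist of the $\ell$ sets $J(x,\theta)$, the set of all vertices, and the set of all original vertices and inner vertices of even index. Every vertex lies in exactly $h+2$ of these $\ell+2$ sets.*

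*Proof.* The weight of an independent set $J$ is $W$ minus its *loss*, the total capacity of the edges that it misses. Let $I=J\cap V(H_F)$. Let $n_0$ and $n_2$ count the edges of $H_F$ with zero and two endpoints in $I$.

Since $T$ is odd, $J$ misses an edge on each of these $n_0+n_2$ paths. When both endpoints are in $I$, the missed edge is not the last one. The loss is therefore at least

$$n_0+14n_2=E-\sum_{v\in I}\deg v+15n_2. \tag{4}$$

If $n_2>0$, deleting from $I$ an endpoint of an edge inside $I$ strictly decreases (4). If $n_2=0$, then $I$ has at most $h$ vertices on each cycle, so (4) is at least $E-2Eh/\ell=E/\ell$. Hence (4) is always at least $E/\ell$, with equality exactly when $I$ is some $I(x,\theta)$.

For such an $I$, the loss equals (4) exactly when the only missed edges are the last edges of the $n_0$ paths. This says that $J=J(x,\theta)$, and that set is independent. Part 1 follows.

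Original vertices and inner vertices of even index lie in $h$ of the sets $J(x,\theta)$ and in both additional sets. Inner vertices of odd index lie in $h+1$ of them and in one additional set. This proves part 2. □

### 5.2 Construction of the distribution

Fix $\eta\in(0,1/2)$. Choose $\zeta\le\eta\min(1-\alpha,\alpha/2)/8$ with $1/\zeta$ a positive integer. Choose $\ell=2h+1\ge5$ so large that, with $\pi=(h+2)/(\ell+2)>1/2$,

$$\frac2{\ell+2}\le\zeta\qquad\text{and}\qquad w:=\pi^\phi-(1-\pi)^\phi<\lambda.$$

Let the sizes be admissible and $c$ be large. Take $\Gamma$ from Proposition 4 with $\Delta=14$ and $b=\lfloor c/196\rfloor$. Give each vertex of $\Gamma$ its own *block* of $196$ labels. Put $M=N/\zeta$.

Let $F_1,\dots,F_M$ be circuits with at most $\beta c^2/N$ gates each, whose graphs $H_{F_k}$ all have the same number $E$ of edges. Let $x_k$ be an input satisfying $F_k$. The graphs have at most $\ell^4\beta c^{1-\varepsilon}$ vertices each and at most $7\ell^4\beta c^2/\zeta$ edges in total. For a small enough constant $\beta>0$, Proposition 4 therefore packs their subdivisions in $\Gamma$.

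In copy $k$, represent a vertex of weight $\omega$ by the first $\omega$ labels of its block. This turns each vertex set of the copy into a label set, called its *lift*. Let $P_k$ be the lift of the whole copy, and let $C_k$ be the family of lifts of the sets $J(x,\theta)$ with $F_k(x)=1$. Thus $|C_k|$ is $\ell$ times the number of satisfying inputs of $F_k$.

**Definition 7.** *The distribution associated with $(F_k,x_k)_{k\le M}$ is the following mixture.*

1. *With probability $1-\zeta$, the input $X=k$ is uniform in $[M]$, and $Y$ is the lift of a uniform member of $\mathcal S(x_k)$ in copy $k$.*
2. *With probability $\zeta$, we draw uniformly one of the independent sets of Proposition 4(1), say the $j$-th. Then $X=M+j$, and $Y$ is the union of the blocks of this set.*

By Proposition 6(2), the Bayes classifier is $\hat f(k)=\pi1_{P_k}$ for $k\le M$. It is binary on the other inputs. So the distribution belongs to $\mathcal B_\pi$, and $\hat f$ can be computed from the circuits without knowing any $x_k$.

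**Proposition 7.** *With probability at least $1-\eta$, the test input is an index $k\le M$ that occurs in neither sample, $C=C_k$, and $Y_{test}\in C_k$.*

*Proof.* All label sets of the second kind occur in training, except with probability at most $be^{-\zeta N/b}$. This is at most $\zeta$ for large $c$, because $N\ge c^{1+\varepsilon}$. Fix a training set in which they all occur, and call $k\le M$ *fresh* if it does not occur there.

Let $k$ be fresh and let $i\le j$ belong to $P_k$. If their blocks are equal or non-adjacent in $\Gamma$, then $\mu_{i,j}=0$ by Proposition 4(1). If their blocks are adjacent, no label set of the second kind contains both labels. No other copy contains both blocks either, because the copies are induced and edge-disjoint. Hence $\mu_{i,j}=1$.

At input $k$, formula (2) becomes

$$s(y)=2W\pi^\phi-w|y\cap P_k|+|y\setminus P_k|+\lambda\sum_{i\le j}\mu_{i,j}y_iy_j.$$

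Removing a label outside $P_k$ strictly lowers the score. Since $w<\lambda$, so does removing a label of a penalized pair contained in $y$. Since $w>0$, the minimizers are the largest penalty-free subsets of $P_k$. By Proposition 6(1), these are exactly the members of $C_k$. Their score

$$s^*=2W\pi^\phi-w(W-E/\ell)$$

does not depend on $k$.

Call a point *regular* if its input is a fresh index $k$ and its label set lies in $C_k$. Regular points have score $s^*$. A new point fails to be regular with probability at most $\zeta+N/M+2/(\ell+2)\le3\zeta$.

Let $r=\lceil(n+1)(1-\alpha)\rceil$. If $q\ne s^*$, then at least $\min(r,n+1-r)$ calibration points are not regular. We have $r\ge(1-\alpha)n$ and $n+1-r=\lfloor\alpha(n+1)\rfloor\ge\alpha n/2$. By Markov's inequality,

$$\mathbb P(q\ne s^*)\le\frac{3\zeta}{\min(1-\alpha,\alpha/2)}.$$

Finally, except with probability $3\zeta+n/M\le4\zeta$, the test point is regular and its input is absent from the calibration set. The three failure probabilities sum to at most $\eta$. □

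### 5.3 Hardness of computing the prediction set

**Theorem 2.** *There is a constant $\pi>1/2$ such that the following holds for all admissible sizes. Under randomized SH, no randomized algorithm outputs $C$ within time*

$$2^{(c^2/N)^{1-\varepsilon}}(c+|C|)^{O(1)} \tag{5}$$

*with probability at least $2/3$ on every distribution of $\mathcal B_\pi$. If $N\le c^{2-\varepsilon}$, then time $(c+|C|)^{O(1)}$ is already impossible under $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*Proof.* Use Section 5.2 with $\eta=1/20$, and put $t(c)=c^2/N(c)$. For a large integer $m$, let $c$ be minimal with $\beta t(c)\ge m$. Since $N$ is non-decreasing, $t(c)\le4t(c-1)=O(m)$. By admissibility, $\log c\le t(c)^{1/(1+\varepsilon)}$. As $1-\varepsilon\le1/(1+\varepsilon)$, we obtain

$$2^{t(c)^{1-\varepsilon}}c^{O(1)}\le2^{O(m^{1/(1+\varepsilon)})}. \tag{6}$$

Suppose that the algorithm exists. Given a CNF formula $\Phi$ of length $L$, build a circuit with at most $m=O(L)$ gates for

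$$F(z_0,z)=\big(z_0=0\text{ and }z=0\big)\ \text{ or }\ \big(z_0=1\text{ and }\Phi(z)\big).$$

The zero input satisfies $F$. It is the only such input exactly when $\Phi$ is unsatisfiable.

Take $F_k=F$ and $x_k=0$ for all $k$. The distribution and the algorithm's input can be generated in time $c^{O(1)}$. Run the algorithm for the time (5) corresponding to $|C|=\ell$. Answer "unsatisfiable" if and only if it halts with exactly $\ell$ label sets.

With probability at least $2/3-1/20>0.6$, the event of Proposition 7 holds and the algorithm, if left to run, outputs $C$ within time (5). In that case our answer is correct: $|C|=\ell$ if $\Phi$ is unsatisfiable, and $|C|\ge2\ell$ otherwise. Repetition reduces the error, and (6) contradicts randomized SH.

If $N\le c^{2-\varepsilon}$, then $c\le t(c)^{1/\varepsilon}=m^{O(1)}$. The same reduction then turns time $(c+|C|)^{O(1)}$ into randomized polynomial time for satisfiability. □

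### 5.4 Hardness of covering the true label set

Theorem 2 leaves open whether another score, or an approximation of $C$, could give a short valid list quickly. The next result excludes this.

**Theorem 3.** *Assume non-uniform SH and admissible sizes. For every $\eta\in(0,1/2)$, there are constants $\pi$ and $\ell$ with the following property. Consider any randomized algorithm that outputs an explicit list of label sets in time $2^{(c^2/N)^{1-\varepsilon}}c^{O(1)}$. For infinitely many $c$, some distribution of $\mathcal B_\pi$ satisfies*

$$\mathbb P\big(Y_{test}\in C\text{ and }|C|=\ell\big)\ge1-\eta,\qquad\mathbb P\big(Y_{test}\text{ is in the list}\big)\le2\eta.$$

*For polynomial-time algorithms and $N\le c^{2-\varepsilon}$, it suffices to assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.*

*Proof.* Use Section 5.2 with circuits that have exactly one satisfying input. Proposition 7 gives the first inequality. Suppose that, for all large $c$, the second inequality fails on every such distribution. Given a large $m$, choose $c$ as in the previous proof.

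Let $\mathcal F$ be any non-empty set of uniquely satisfiable circuits with at most $m$ gates and a common value of $E$. Draw $F_1,\dots,F_M$ independently and uniformly from $\mathcal F$. With probability greater than $\eta$, the test input is an index $k\le M$ absent from both samples, and the list contains a member of $C_k$. Such a member reveals $x_k$.

Each data point is generated from an input and a position in $[\ell+2]$, and these random choices are independent of the circuits. By averaging, we can fix these choices, the algorithm's coins and all $F_j$ with $j\ne k$, so that the event above holds for more than a fraction $\eta$ of the $F_k\in\mathcal F$.

Store the fixed data, and the inputs $x_j$ for $j\ne k$, as advice. Since $k$ occurs in neither sample, the packing and the algorithm's entire input can be computed from $F_k$ and this advice. We run the algorithm, decode each listed set, and check the result against $F_k$. This finds the satisfying input for more than a fraction $\eta$ of $\mathcal F$. By (6), the time and advice are $2^{O(m^{1/(1+\varepsilon)})}$.

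As in the standard covering argument, repeat with the circuits that remain unsolved. There are $2^{O(m\log m)}$ circuits and $O(m)$ values of $E$. Hence $O(m^2\log m)$ rounds solve every uniquely satisfiable circuit with at most $m$ gates.

It remains to remove uniqueness. Let $\Phi$ be a satisfiable formula of length $L$. Valiant–Vazirani isolation [14] requires a pairwise independent hash, with a random number of output bits in $[L+1]$, to vanish. This leaves exactly one solution with probability $\Omega(1/L)$. Affine Toeplitz maps over $\mathbb F_2$ are pairwise independent. Since they are convolutions, fast multiplication [12] computes them with $L(\log L)^{O(1)}$ gates. We may thus take $m=L(\log L)^{O(1)}$.

After $L^{O(1)}$ repetitions, a union bound lets us fix hashes that work for all satisfiable formulas of length $L$. Unsatisfiable formulas are never accepted, since solutions are checked. We obtain circuits of size $2^{L^{1/(1+\varepsilon)+o(1)}}$ for satisfiability, contradicting non-uniform SH.

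For a polynomial-time algorithm and $N\le c^{2-\varepsilon}$, we have $c=m^{O(1)}$, and these circuits have polynomial size. □

## 6 Conclusion

For calibrated classifiers and i.i.d. data, the assumption that the predicted labels carry no penalty can be removed. At any fixed failure probability, the price is an additive overhead of $2^{O(c^2/N)}\mathrm{poly}$. Under randomized SH, the exponent cannot be replaced by $(c^2/N)^{1-\varepsilon}$ for any admissible sizes. The threshold for output-polynomial computation therefore lies at $N=c^2/(\log c)^{1+o(1)}$.

These bounds measure time relative to $|C|$. More training data removes penalties, so it may also enlarge the prediction set. The lower bounds use specially constructed distributions, and Theorem 3 concerns explicit lists rather than implicit descriptions of prediction sets. We leave open the factor $(c^2/N)^{o(1)}$ between the two exponents, and the precise cost when $N$ is close to $c$.
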